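# Adaptive drift estimation for an integrated jump diffusion beyond logarithmic time horizons: a proof without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funke and Schmisser (2018) stated an oracle inequality for the penalized least-squares estimator of the drift of a stationary jump diffusion with sub-exponential jumps, of which only the time integral is observed. We give a short proof, with the same leading constants and an explicit numerical constant in the penalty. One net in each model replaces the chaining argument, and one matrix supermartingale gives the equivalence of the empirical and stationary norms.

With $n$ observations at step $\Delta$, we assume $n\Delta\ge\Lambda_0\ln n$, where $\Lambda_0$ depends on the model. The printed theorem omits such a condition, although its proof quotes results obtained under stronger ones. We show by an example that the theorem is false without it.

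**Mathematics Subject Classification.** 62M09, 62G08.

**Keywords and phrases:** Integrated jump diffusion, drift estimation, model selection, oracle inequality, exponential supermartingale.

## 1. Introduction

Let $(X_t,V_t)_{t\ge0}$ solve

$$
\begin{aligned}
\mathrm dX_t&=V_t\,\mathrm dt,\qquad X_0=0,\\
\mathrm dV_t&=b(V_t)\,\mathrm dt+\sigma(V_t)\,\mathrm dW_t+\xi(V_{t-})\,\mathrm dL_t .
\end{aligned}\tag{1.1}
$$

Here $W$ is a Brownian motion, $L$ is a centered pure jump Lévy process with Lévy measure $\nu$, and $V_0$, $W$, $L$ are independent. Only $X$ is observed, on a grid of step $\Delta$. The drift $b$ is to be estimated on a compact set $K$.

Penalized least squares, in the sense of Barron *et al.* [6], was applied to diffusions and integrated diffusions by Comte *et al.* [10, 11], and to jump diffusions by Schmisser [21]. Funke and Schmisser [12] treated (1.1). Their main result, Theorem 4.4, bounds the risk of the selected estimator by the best sum of bias and penalty in the collection of models.

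Their proof establishes moment bounds by Kunita's inequality and derives a Bernstein inequality for a sum of overlapping stochastic integrals. It then quotes two substantial results: an $L^2$–$L^\infty$ chaining bound from [21], a technique developed for dependent data by Baraud *et al.* [4], and the equivalence of the empirical and stationary norms from [10]. We know of no other proof.

We use none of these four steps. The proof rests on three observations.

1. The noise is an average, over a time shift, of ordinary martingale increments. Jensen's inequality therefore disposes of the overlaps.
2. In a model of dimension $D$, the exponential supermartingale is needed at a single scale, of order $\sqrt{D/(n\Delta)}$. Functions of that size are uniformly small, because $D^2\le n\Delta/\ln n$. Hence one net of mesh $1/2$ is enough.
3. After multiplication by a Lyapunov weight and normalization, the trace of the exponential of a subsampled Gram matrix is a supermartingale. This gives the equivalence of norms directly.

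We work under the assumptions of [12] and the condition $n\Delta\ge\Lambda_0\ln n$. It is weaker than the conditions of the papers from which [12] quotes: the theorems of [10] assume $n\Delta/\ln^2n\to\infty$, and the collection of models in [21] is empty unless $n\Delta\ge\ln^2n$. Proposition 5.1 shows that it cannot be removed, and that $\Lambda_0$ must depend on the model. That proposition plays no part in the proof of the theorem.

The individual devices are known.

- The exponential martingale is the one used in [12, 21]. Nets are combined with such martingales in the analysis of linear systems; see Simchowitz *et al.* [22] and Marushkevych *et al.* [16].
- Weighted sums of exponentials over a list of models go back to Barron and Cover [5]. Nembé [18] applies them to stochastic processes.
- Iterating the Golden–Thompson inequality is the method of Ahlswede and Winter [1]. The weight $1+\varepsilon w$ is borrowed from Hairer and Mattingly [14].
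- Matrix Chernoff bounds were applied to least squares by Cohen *et al.* [8], and to drift estimation from independent paths by Comte and Genon-Catalot [9] and Halconruy and Marie [15]. General inequalities for dependent matrices, which we do not need, are given in [3, 19].

## 2. Assumptions

The assumptions are those of [12], with the same numbering A1–A5.

**A1.**

i) The coefficients $b,\sigma,\xi$ are Lipschitz on $\mathbb R$.

ii) $0<\sigma_1\le\sigma\le\sigma_0$.

iii) $0\le\xi\le\xi_0$.

iv) For some $c>0$, $xb(x)\le-cx^2$ when $|x|$ is large.

v) $\nu(\{0\})=0$, $\int z^2\nu(\mathrm dz)=1$ and $\int z^4\nu(\mathrm dz)<\infty$.

Write $(P_t)$ for the semigroup of $V$, and $(\mathscr F_t)$ for the filtration generated by $V_0$, $W$ and $L$. We start from the same background as [12, Section 2], taken there from Masuda [17]. Under A1, $V$ has a unique invariant law $\Gamma$, this law has a finite second moment, and for some $\rho_0\in(0,1)$,

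$$
\int\|P_t(x,\cdot)-\Gamma\|_{TV}\,\Gamma(\mathrm dx)=O(\rho_0^{\,t}).\tag{2.1}
$$

**A2.** The law $\Gamma$ has a density, and $V_0\sim\Gamma$.

We use (2.1) in the following standard form.

**Proposition 2.1.** *Under A1 and A2, there are $C_0\ge1$, $\rho\in(0,1)$ and $w:\mathbb R\to[1,\infty]$ with $\bar w:=\Gamma(w)<\infty$ such that, for all $t\ge0$ and all measurable $g:\mathbb R\to[0,1]$,*

$$
|P_tg-\Gamma(g)|\le C_0\rho^tw,\qquad P_tw\le\bar w+C_0\rho^tw .
$$

Throughout, $n\ge2$ and $0<\Delta\le1$. Constants may depend on the model, but not on $n$ or $\Delta$. We put

$$
T:=n\Delta,\qquad v_0:=\sigma_0^2+\xi_0^2 .
$$

From the data $X_{k\Delta}$, $k\le n+3$, form

$$
\bar V_k:=\frac{X_{(k+1)\Delta}-X_{k\Delta}}{\Delta}=\int_0^1V_{(k+u)\Delta}\,\mathrm du,\qquad
Y_k:=\frac{\bar V_{k+2}-\bar V_{k+1}}{\Delta}.
$$

The sequence $(\bar V_k)$ is stationary, and $\bar V_k$ is $\mathscr F_{(k+1)\Delta}$-measurable. Let

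$$
M_t:=\int_0^t\sigma(V_r)\,\mathrm dW_r+\int_0^t\xi(V_{r-})\,\mathrm dL_r .
$$

Applying (1.1) to $V_{(k+2+u)\Delta}-V_{(k+1+u)\Delta}$ and integrating over $u$ gives

$$
Y_k=b(\bar V_k)+R_k+Z_k,\tag{2.2}
$$

where

$$
R_k:=\frac1\Delta\int_0^1\!\!\int_{(k+1+u)\Delta}^{(k+2+u)\Delta}\big(b(V_t)-b(\bar V_k)\big)\,\mathrm dt\,\mathrm du,\qquad
Z_k:=\frac1\Delta\int_0^1\big(M_{(k+2+u)\Delta}-M_{(k+1+u)\Delta}\big)\,\mathrm du .
$$

## 3. Spaces of approximation

The models $S_m$, $m\ge0$, are linear spaces of functions on $K$, extended by zero outside $K$.

**A3.**

i) The dimension $D_m$ of $S_m$ is finite and positive.

ii) There is $\phi_1$ such that $\|s\|_\infty^2\le\phi_1D_m\|s\|_{L^2}^2$ for all $m$ and all $s\in S_m$.

iii) For some integer $r$ and all $\alpha\le r$, every $s$ in the Besov space $B^\alpha_{2,\infty}$ is within $L^2$-distance $C2^{-m\alpha}\|s\|_{B^\alpha_{2,\infty}}$ of $S_m$.

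iv) The spaces are nested: $S_m\subseteq S_{m+1}$.

Listing a space twice does not change the estimator, so we take the $D_m$ to be distinct. Property iii) serves to turn the oracle inequality into a rate of convergence and is not used in its proof.

## 4. Estimation of the drift function

Let $\pi$ be the density of $\bar V_k$.

**A4.** There are constants $\pi_0,\pi_1$ such that $0<\pi_1\le\pi\le\pi_0$ on $K$.

**A5.** There are $C,\lambda>0$ such that $\nu(\{|z|\ge y\})\le Ce^{-\lambda y}$ for all $y>1$.

Identify a function $s$ with the vector $(s(\bar V_k))_{1\le k\le n}$, and set

$$
\langle x,y\rangle_n:=\frac1n\sum_{k=1}^nx_ky_k\mathbb 1_{\bar V_k\in K},\qquad
\|x\|_n^2:=\langle x,x\rangle_n,\qquad
\|s\|_\pi^2:=\int_Ks^2(x)\pi(x)\,\mathrm dx .
$$

For deterministic $s$ we have $\mathbb E\|s\|_n^2=\|s\|_\pi^2$. With $\Phi:=\phi_1/\pi_1$, Assumptions A3 and A4 give

$$
\|s\|_\infty^2\le\Phi D_m\|s\|_\pi^2,\qquad s\in S_m.\tag{4.1}
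$$

The contrast, the collection of models and the penalty are

$$
\gamma_n(s):=\|s-Y\|_n^2,\qquad
\mathscr M_n:=\{m:\ D_m^2\le T/\ln n\},\qquad
\operatorname{pen}(m):=\kappa v_0\frac{D_m}{T}.
$$

Let $\hat b_m$ minimize $\gamma_n$ over $S_m$, and let $\hat m$ minimize $\gamma_n(\hat b_m)+\operatorname{pen}(m)$ over $\mathscr M_n$, which is supposed nonempty. Let $b_m$ be the orthogonal projection of $b\mathbb 1_K$ on $S_m$. The proof works for any deterministic $b_m\in S_m$.

**Theorem 4.1.** *Assume A1–A5. There are constants $\Lambda_0,c,C$, depending on the model, such that if*

$$
n\Delta\ge\Lambda_0\ln n,\tag{4.2}
$$

*then for every $\kappa\ge\kappa_0:=14000$,*

$$
\mathbb E\big\|\hat b_{\hat m}-b\big\|_n^2\le\inf_{m\in\mathscr M_n}\Big\{\frac83\|b-b_m\|_\pi^2+4\operatorname{pen}(m)\Big\}+\frac cn+C\Delta .\tag{4.3}
$$

If $n\Delta/\ln n\to\infty$, then (4.2) fails for only finitely many $n$, and these are covered by enlarging $c$. We have not tried to make $\kappa_0$ small.

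**Remark 4.2.** Apart from (4.2), this is Theorem 4.4 of [12] with two misprints corrected. The left side is printed there with $b_m$ in place of $b$. The response in the contrast is printed without the time lag introduced in [12, Section 2]. On both points we follow the proof in [12, Sections 6.3–6.4].

## 5. Logarithmic time horizons

Fix $\Lambda\ge1$ and take $b(x)=-1-x$, $\sigma=\xi=1$ and $\nu=\delta_{-1}$. Then

$$
\mathrm dV_t=-V_t\,\mathrm dt+\mathrm dW_t-\mathrm dN_t,
$$

where $N$ is a Poisson process of rate one. On $K=[a,a+1]$, define

$$
f(x):=\exp\big(-e^{1/(x-a)}\big),\qquad f(a):=0 .
$$

Let $S_0$ be spanned by $f$. For $m\ge1$, let $S_m$ be spanned by $f$ and the piecewise affine functions on $\lceil\Lambda\rceil2^m$ equal cells of $K$.

**Proposition 5.1.** *This model satisfies A1–A5. If $a$ is large enough, depending on $\Lambda$, there is $c>0$ such that, for all large $n$, all $\kappa$, and all $\Delta$ with $\ln n\le n\Delta\le\Lambda\ln n$,*

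$$
\mathbb E\big\|\hat b_{\hat m}-b\big\|_n^2\ge c\,\frac{n^{1/4}}{\ln^2n}.
$$

In this regime $\Delta\to0$ and $n\Delta\to\infty$, and for fixed $\kappa$ the right side of (4.3) stays bounded. So (4.3) fails.

## 6. Proofs

We use four general facts.

**(F1)** (Itô's formula; [2, Corollary 5.2.2].) Let $F,F'$ be bounded predictable processes, with $|F'|\le\theta$ and $\int_{|z|>1}e^{\theta|z|}\nu(\mathrm dz)<\infty$. Then

$$
\exp\Big(\int_0^tF\,\mathrm dW+\int_0^tF'\,\mathrm dL-\int_0^t\Big[\frac{F_r^2}2+\int\big(e^{F'_rz}-1-F'_rz\big)\nu(\mathrm dz)\Big]\mathrm dr\Big)
$$

is a positive local martingale. In particular, its expectation is at most one.

**(F2)** (Golden–Thompson; [7, Section IX.3].) For symmetric matrices, $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$.

**(F3)** ([23, Sections 4.2 and 4.4].) The unit sphere of a Euclidean space of dimension $D$ contains a $1/2$-net of at most $5^D$ points. The norm of a linear form is at most twice its maximum on such a net.

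**(F4)** ([20]; [13, Theorem 1, (i)⇒(xi)].) Let $P$ be an irreducible aperiodic Markov kernel on a countably generated space, with invariant law $\Gamma$. Suppose that $P^j(x,\cdot)\to\Gamma$ in total variation at a fixed geometric rate, for $\Gamma$-almost every $x$. Then there are a $\Gamma$-integrable function $w_1$ with values in $[1,\infty]$ and constants $C\ge1$, $\rho\in(0,1)$ such that $|P^jg-\Gamma(g)|\le C\rho^jw_1$ for all $|g|\le w_1$ and $j\ge0$.

### 6.1. Proof of Proposition 2.1

By (2.1), the series $\sum_j\rho_0^{-j/2}\|P_j(x,\cdot)-\Gamma\|_{TV}$ converges on a set $E$ with $\Gamma(E)=1$. The set $\{x\in E:P_j(x,E)=1\text{ for all }j\}$ has full measure and is absorbing for $P_1$. From each of its points the chain converges to $\Gamma$, so it is irreducible and aperiodic there.

Take $w_1$ from (F4), put $w_1=\infty$ off this set, and let $w:=\int_0^1P_uw_1\,\mathrm du$ and $C_0:=C\rho^{-2}$. Note that $\bar w=\Gamma(w_1)$.

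The first bound is trivial for $t<1$. For $t\ge1$, let $j=\lfloor t\rfloor-1$ and $u\in[0,1]$. Writing $P_tg=P_uP_j(P_{t-j-u}g)$ gives $|P_tg-\Gamma(g)|\le C\rho^jP_uw_1$, which we integrate over $u$. For the second bound, integrate

$$
P_rw_1\le\bar w+C\rho^{\lfloor r\rfloor}P_{r-\lfloor r\rfloor}w_1
$$

over $r\in[t,t+1]$. ∎

### 6.2. Proof of Theorem 4.1

In this subsection A1–A5 are in force. We first bound the two error terms in (2.2).

**Lemma 6.1.** *There is $a_0>0$ such that, for all $\mathscr F_{(k+1)\Delta}$-measurable variables $h_k$ with $|h_k|\le a_0$,*

$$
\mathbb E\exp\Big(\Delta\sum_{k=1}^n\big(h_kZ_k-v_0h_k^2\big)\Big)\le1.\tag{6.1}
$$

*Moreover, $\mathbb EZ_k^4\le C\Delta^{-4}$ and $\mathbb ER_k^2\le C\Delta$.*

*Proof.* By A5 and dominated convergence, we can choose $a_0>0$ with $\int z^2e^{a_0\xi_0|z|}\nu(\mathrm dz)\le2$.

Fix $u\in[0,1]$. Let $h(t)$ equal $h_k$ on $((k+1+u)\Delta,(k+2+u)\Delta]$, for $1\le k\le n$, and zero elsewhere. This process is predictable. Apply (F1) with $F_t=h(t)\sigma(V_{t-})$ and $F'_t=h(t)\xi(V_{t-})$. Since $e^y-1-y\le y^2e^{|y|}/2$, the square bracket in (F1) is at most $v_0h(r)^2$. Hence

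$$
\mathbb E\exp\Big(\sum_{k=1}^nh_k\big(M_{(k+2+u)\Delta}-M_{(k+1+u)\Delta}\big)-v_0\Delta\sum_{k=1}^nh_k^2\Big)\le1 .
$$

The exponent in (6.1) is the average of this exponent over $u$, so Jensen's inequality gives (6.1).

Taking one $h_k$ equal to $\pm a_0$ and the others zero gives $\mathbb E\cosh(a_0\Delta Z_k)\le e^{v_0a_0^2}$. This bounds $\mathbb E(\Delta Z_k)^4$.

Finally, stationarity and the Itô isometry give, for $|t-t'|\le3\Delta$,

$$
\mathbb E(V_t-V_{t'})^2\le18\Delta^2\,\mathbb Eb^2(V_0)+6v_0\Delta\le C\Delta .
$$

As $b$ is Lipschitz, $|R_k|$ is at most a constant times an average of such increments $|V_t-V_{t'}|$. Thus $\mathbb ER_k^2\le C\Delta$. ∎

Let $\mathcal S_n$ be the largest space $S_m$ with $m\in\mathscr M_n$, and put

$$
\Omega_n:=\Big\{\tfrac14\|s\|_\pi^2\le\|s\|_n^2\le3\|s\|_\pi^2\ \text{ for all }s\in\mathcal S_n\Big\}.
$$

**Lemma 6.2.** *If (4.2) holds with $\Lambda_0$ large enough, then $\mathbb P(\Omega_n^c)\le6n^{-6}$.*

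*Proof.* Let $D:=\dim\mathcal S_n$ and $B:=\Phi D$. Let $\varphi$ be the column vector formed by a $\|\cdot\|_\pi$-orthonormal basis of $\mathcal S_n$. By (4.1), $|\varphi|^2\le B$, and integrating against $\pi$ shows that $B\ge D\ge1$. In the order $\preceq$ of symmetric matrices,

$$
H_k:=B^{-1}\varphi(\bar V_k)\varphi(\bar V_k)^\top\quad\text{satisfies}\quad0\preceq H_k\preceq I,\qquad\mathbb EH_k=I/B .
$$

The event $\Omega_n$ says that the spectrum of $\sum_{k=1}^nH_k$ lies in $[n/(4B),3n/B]$.

Put $\varepsilon:=1/(24B\bar w)$, and let $q$ be the least integer with $C_0\rho^{(q-1)\Delta}\le\varepsilon/6$. Define

$$
\Sigma_j:=\sum_{i=1}^jH_{iq},\qquad w^{(j)}:=w(V_{(jq+1)\Delta}),\qquad\mathbb E_j:=\mathbb E(\,\cdot\mid\mathscr F_{(jq+1)\Delta}).
$$

The Markov property and Proposition 2.1 give

$$
\big\|\mathbb E_jH_{(j+1)q}-I/B\big\|_{\rm op}\le\tfrac\varepsilon6w^{(j)},\qquad
\mathbb E_jw^{(j+1)}\le\bar w+\tfrac\varepsilon6w^{(j)} .
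$$

For the first bound, take $t=(q-1)\Delta$ and $g(x)=\mathbb E(y^\top H_0y\mid V_0=x)$, with $y$ a unit vector.

For $\theta=\pm1$ and $x\in[0,1]$, we have $e^{\theta x}\le1+(e^\theta-1)x\le3$. Set $c_1:=2$ and $c_{-1}:=-1/2$, so that $e^\theta-1+1/8\le c_\theta$. Then

$$
\begin{aligned}
\mathbb E_j\big[(1+\varepsilon w^{(j+1)})e^{\theta H_{(j+1)q}}\big]
&\preceq\Big(1+\frac{e^\theta-1}B+\frac\varepsilon3w^{(j)}+3\varepsilon\Big(\bar w+\frac\varepsilon6w^{(j)}\Big)\Big)I\\
&\preceq\Big(1+\frac{c_\theta}B+\frac\varepsilon2w^{(j)}\Big)I
\ \preceq\ e^{c_\theta/B}\big(1+\varepsilon w^{(j)}\big)I,
\end{aligned}
$$

where the last step uses $e^{c_\theta/B}\ge1/2$. By (F2), it follows that

$$
e^{-jc_\theta/B}\big(1+\varepsilon w^{(j)}\big)\operatorname{tr}e^{\theta\Sigma_j},\qquad j\ge0,
$$

is a supermartingale. Therefore $\mathbb E\operatorname{tr}e^{\theta\Sigma_J}\le2De^{Jc_\theta/B}$ for every $J$. Markov's inequality, used for both signs, yields

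$$
\mathbb P\Big(\operatorname{spec}\Sigma_J\not\subset\Big[\frac J{4B},\frac{3J}B\Big]\Big)\le4De^{-J/(4B)}.\tag{6.2}
$$

By the choice of $q$, we have $Bq\Delta\le CD\ln(2D)\le C'D^{3/2}$. Since $D^2\le T/\ln n$,

$$
\frac n{qB}\ge\frac{T}{C'D^{3/2}}\ge\frac{\ln n}{C'}\Big(\frac T{\ln n}\Big)^{1/4}\ge28\ln n
$$

when $\Lambda_0$ is large. In particular, $qD\le qB\le n$.

Split $\{1,\dots,n\}$ into its $q$ residue classes modulo $q$. By stationarity, (6.2) applies to the sum over each class, with $J\ge n/q-1$ the size of the class. If all $q$ spectral inclusions hold, adding them gives $\Omega_n$. Hence

$$
\mathbb P(\Omega_n^c)\le4qD\,e^{1/4}e^{-n/(4qB)}\le6n^{-6}.\qquad∎
$$

The next lemma takes the place of chaining. It bounds

$$
\chi_m:=\sup\{\langle s,Z\rangle_n:\ s\in S_m,\ \|s\|_n\le1\}
$$

for all models at once.

**Lemma 6.3.** *If (4.2) holds with $\Lambda_0$ large enough, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le1$ such that, on $\Omega_n$,*

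$$
\chi_m^2\le700\,\frac{v_0}T(D_m+\zeta)\qquad\text{for all }m\in\mathscr M_n .
$$

*Proof.* Let $\mathcal N_m$ be a net as in (F3) for the $\|\cdot\|_\pi$-unit sphere of $S_m$, and let $t_m:=\sqrt{D_m/(v_0T)}$. For $m\in\mathscr M_n$ and $s\in\mathcal N_m$, (4.1) gives

$$
\|t_ms\|_\infty^2\le\frac{\Phi D_m^2}{v_0T}\le\frac\Phi{v_0\ln n}\le a_0^2 .
$$

The last inequality holds for large $\Lambda_0$, because $n\ge T\ge\Lambda_0\ln2$. So (6.1) applies with $h_k=t_ms(\bar V_k)$, and

$$
\mathcal E:=\sum_{m\in\mathscr M_n}\sum_{s\in\mathcal N_m}10^{-D_m}\exp\big(Tt_m\langle s,Z\rangle_n-D_m\|s\|_n^2\big)
$$

has expectation at most $\sum_m2^{-D_m}\le1$. Thus $\ell:=\max(\ln\mathcal E,0)$ satisfies $\mathbb P(\ell>x)\le e^{-x}$, and $\zeta:=\ell^2/2$ has expectation at most one.

Each term of $\mathcal E$ is at most $e^\ell$. On $\Omega_n$, this gives

$$
Tt_m\langle s,Z\rangle_n\le\ell+(3+\ln10)D_m\le\ell+6D_m,\qquad s\in\mathcal N_m .
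$$

Passing from the net to the sphere costs a factor $2$. Passing from $\|\cdot\|_\pi$ to $\|\cdot\|_n$ costs another factor $2$ on $\Omega_n$. Since $(Tt_m)^2=TD_m/v_0$,

$$
\chi_m^2\le\frac{16v_0(\ell+6D_m)^2}{TD_m}\le\frac{112v_0}T(\ell^2+6D_m)\le700\,\frac{v_0}T(D_m+\zeta).\qquad∎
$$

We can now prove the theorem. Fix $m\in\mathscr M_n$, let $m':=\max(m,\hat m)$, and write

$$
x:=\|\hat b_{\hat m}-b\|_n,\qquad y:=\|b_m-b\|_n,\qquad z:=\|R\|_n+\chi_{m'} .
$$

Insert (2.2) in the inequality $\gamma_n(\hat b_{\hat m})+\operatorname{pen}(\hat m)\le\gamma_n(b_m)+\operatorname{pen}(m)$. As $\hat b_{\hat m}-b_m\in S_{m'}$,

$$
x^2-y^2+\operatorname{pen}(\hat m)-\operatorname{pen}(m)\le2\langle\hat b_{\hat m}-b_m,R+Z\rangle_n\le2(x+y)z\le\frac{x^2}2+\frac{y^2}3+5z^2 .
$$

Therefore

$$
x^2\le\frac83y^2+20\|R\|_n^2+20\chi_{m'}^2+2\operatorname{pen}(m)-2\operatorname{pen}(\hat m).
$$

On $\Omega_n$, Lemma 6.3 and $\kappa\ge14000$ give $20\chi_{m'}^2\le(1+\zeta)\operatorname{pen}(m)+\operatorname{pen}(\hat m)$. On $\Omega_n^c$ we use $\chi_{m'}\le\|Z\|_n$. In both cases,

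$$
x^2\le\frac83y^2+(3+\zeta)\operatorname{pen}(m)+20\|R\|_n^2+20\|Z\|_n^2\mathbb 1_{\Omega_n^c}.
$$

Now take expectations. We have $\mathbb Ey^2=\|b-b_m\|_\pi^2$, $\mathbb E\zeta\le1$ and $\mathbb E\|R\|_n^2\le C\Delta$. By the Cauchy–Schwarz inequality and Lemmas 6.1 and 6.2,

$$
\mathbb E\big(\|Z\|_n^2\mathbb 1_{\Omega_n^c}\big)\le\frac C{\Delta^2n^3}=\frac C{T^2n}\le\frac Cn,
$$

since $T\ge1$ for $\Lambda_0\ge2$. As $m$ was arbitrary, (4.3) follows. ∎

### 6.3. Proof of Proposition 5.1

*The assumptions.* A1 and A5 are immediate. The stationary solution is a Gaussian Ornstein–Uhlenbeck process minus an independent nonnegative shot noise of mean one. So $V_0$ has a positive density and moments of all orders, and A2 holds. Likewise, $\bar V_k$ is a centered Gaussian variable with variance in $[1/(2e),1/2]$, minus an independent nonnegative variable of mean one. This gives A4, uniformly in $\Delta\le1$.

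In A3, only ii) needs comment. Let $f^\perp$ be the component of $f$ orthogonal to the piecewise affine functions of mesh $h$. Since $f$ is $C^2$ and is affine on no interval, $\|f^\perp\|_\infty\le Ch^2$ and $\|f^\perp\|_{L^2}\ge ch^2$. Adjoining $f^\perp$ to the piecewise affine functions therefore preserves ii).

For $\ln n\le T\le\Lambda\ln n$ we have $\mathscr M_n=\{0\}$, so the estimator is $\hat b_0$. From now on $n$ is large.

*The continuous part.* Let $\mathrm dG_t=-G_t\,\mathrm dt+\mathrm dW_t$ with $G_0=V_0$, and define $\bar G_k$ in the same way as $\bar V_k$. The process $G$ is independent of the jump times $\tau_i$ of $N$, and

$$
V_t=G_t-\sum_{\tau_i\le t}e^{-(t-\tau_i)} .
$$

As $a\to\infty$,

$$
p:=\inf_{|x|\le a/2}\mathbb P\Big(\max_{[0,1]}G<a,\ |G_1|\le a/2\ \Big|\ G_0=x\Big)\longrightarrow1 .
$$

Fix $a>0$ with $p\ge e^{-1/(12\Lambda)}$, and consider the event

$$
G<a\ \text{ on }[0,\tfrac14]\cup[2,T+2],\qquad
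G>a+\tfrac1{20}\ \text{ on }[\tfrac12,\tfrac34],\qquad
G<a+\tfrac1{10}\ \text{ on }[0,2].\tag{6.3}
$$

The law of $G$ has full support in $C[0,2]$. So the conditions on $[0,2]$, together with $|G_2|<a/2$, have positive probability. By the Markov property at integer times, (6.3) has probability at least $cp^{T+1}\ge c'n^{-1/12}$.

We also require

$$
|\bar G_{k+1}-\bar G_k|\le n^{-1/3}\quad(1\le k\le n),\qquad
|\bar G_k-\bar G_j|\ge n^{-5}\quad(1\le j<k\le n).\tag{6.4}
$$

These conditions fail with probability $O(n^{-2})$. For the first, use $\mathbb E|\bar G_{k+1}-\bar G_k|^{24}\le C\Delta^{12}$ and a union bound. For the second, note that given $\mathscr F_{k\Delta}$, the variable $\bar G_k$ is Gaussian with variance at least $c\Delta\ge c/n$, so each pair contributes $O(n^{-9/2})$. Thus (6.3) and (6.4) hold together with probability at least $cn^{-1/12}$.

Put $x_n:=1/(6\ln n)$. Call $k\le3/(4\Delta)$ a *record* if $\bar G_k\in(a,a+x_n]$ and $\bar G_k>\bar G_j$ for all $1\le j<k$. Under (6.3) and (6.4), the sequence $\bar G_k$ crosses $(a,a+x_n]$ upwards before time $3/4$, with steps of at most $n^{-1/3}$. Hence there are at least $\lfloor x_nn^{1/3}\rfloor$ records.

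*The jump.* Condition on such a path of $G$. With probability at least $e^{-2}\lfloor x_nn^{1/3}\rfloor\Delta/3$, the process $N$ has exactly one jump in $[0,2]$, at a time $\tau$ in the middle third of $[(k+1)\Delta,(k+2)\Delta]$ for some record $k$. On this event $\bar V_j=\bar G_j$ for $j\le k$, and the following hold.

- For $k<j\le n$, $f(\bar V_j)=0$. Indeed, $e^{-2}>1/10$ gives $V<a$ on $[\tau,T+2]$, and $\bar V_{k+1}\le a+\frac1{10}-\frac13e^{-\Delta}<a$.
- For $j<k$, $f(\bar V_j)\le e^{-n}f(\bar V_k)$. This follows from (6.4), because $(\ln f)'\ge n^6$ on $(a,a+x_n]$.
- For $j\le k$, $|\Delta Y_j|\le2$. Moreover, $\Delta Y_k\le n^{-1/3}-e^{-2\Delta}+\frac23\le-\frac14$.

Consequently,

$$
\Delta\,\hat b_0(\bar V_k)=\frac{f(\bar V_k)\sum_jf(\bar V_j)\,\Delta Y_j}{\sum_jf^2(\bar V_j)}=\Delta Y_k+O(ne^{-n}).
$$

Since $b$ is bounded on $K$, the $k$-th term alone gives $\|\hat b_0-b\|_n^2\ge1/(25n\Delta^2)$. Multiplying by the two probabilities,

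$$
\mathbb E\|\hat b_0-b\|_n^2\ge c\,n^{-1/12}\cdot x_nn^{1/3}\Delta\cdot\frac1{n\Delta^2}\ge c'\frac{n^{1/4}}{\ln^2n}.\qquad∎
$$
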